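# Sharp Bounds on the Relative Efficiency of Ratio Matching and Pseudolikelihood for Discrete Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudolikelihood and ratio matching both fit a binary energy-based model without evaluating its partition function. Marlin and de Freitas stated that the two asymptotic covariance matrices agree up to factors depending only on the extreme single-site conditional probabilities. We show that both halves of this statement are false, and we determine the correct factors up to constants. If the conditional variances of a model on $D$ variables range from $V_{\min}$ to $V_{\max}$, the best factor in either direction has order $1+(V_{\max}-V_{\min})^2\sqrt D\,(4V_{\min})^{-D/2}$. The proof rests on a sharp spectral gap bound for the Gibbs sampler. For pairwise Markov random fields we show that the factor is at most linear in $D$, and we locate the exact threshold at which it stops being dimension-free. For weakly coupled fields our constants are strictly smaller than those originally stated.

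## 1 Introduction

Markov random fields, Boltzmann machines and related models specify a distribution only up to a normalizing constant. This constant is a sum with exponentially many terms, so maximum likelihood is usually out of reach. A common remedy is to fit the single-site conditional distributions, in which the constant cancels. Pseudolikelihood [Besag, 1975] fits them under logarithmic loss, and ratio matching [Hyvärinen, 2007] under squared loss. The two criteria cost about the same to evaluate, so it is natural to compare them by statistical efficiency.

Most of the existing theory compares one such estimator with maximum likelihood. Liang and Jordan [2008] do so for composite likelihoods. Koehler et al. [2023] bound the asymptotic variance of score matching through a restricted Poincaré constant, obtain lower bounds from sparse cuts, and relate pseudolikelihood and ratio matching to approximate tensorization. Qin and Risteski [2024] extend the upper bound to other diffusions. Nagai and Yano [2026] express the estimating equations of a large class of scoring rules through Stein operators and characterize when they are fully efficient.

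The only general quantitative comparison between the two covariance matrices that we know of is Theorem 5.1 of Marlin and de Freitas [2011]. Let $q_{\min},q_{\max}$ be the extreme single-site conditional probabilities of the true distribution, and $V_{\min},V_{\max}$ the extreme Bernoulli variances. That theorem asserts that every well-specified model satisfies

$$\frac{V_{\min}^2}{q_{\max}^4}\,\Sigma^{PL}\preccurlyeq\Sigma^{RM}\preccurlyeq\frac{V_{\max}^2}{q_{\min}^4}\,\Sigma^{PL}.\tag{1.1}$$

Its proof compares the second moments of two sums over sites by comparing the weights on their terms. This step is not valid, because terms that cancel under one weighting need not cancel under the other.

In this paper we find the optimal replacement for (1.1). Our main theorem shows that the best factor in each direction has order

$$1+(V_{\max}-V_{\min})^2\sqrt D\,(4V_{\min})^{-D/2},$$

with implied constants depending only on $V_{\min}$. Both inequalities in (1.1) already fail with six variables. We then turn to pairwise models, where the factor is $O(D)$ for each fixed $q_{\min}$. It is bounded independently of $D$ when $q_{\min}>1/(1+e^2)$, and this threshold cannot be lowered. For pairwise models with $1/3\le q_{\min}<1/2$, we prove (1.1) with strictly better constants.

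## 2 Discrete Energy-Based Models

We code the variables as signs, so that $\mathcal X=\{-1,1\}^D$. A model is a family $P_\theta(x)\propto\exp(-E_\theta(x))$ whose energy is finite and smooth in $\theta\in\mathbb R^{D_\theta}$. The data are independent draws from $p=P_{\theta^*}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$. We assume that the components of the score $s=\nabla_\theta\log P_\theta|_{\theta^*}$ are linearly independent, and we denote their span by $T$. Every function in $T$ has mean zero.

Let $x^d$ be $x$ with its $d$th sign flipped, and put

$$q_d(x)=\frac{p(x)}{p(x)+p(x^d)},\qquad V_d(x)=q_d(x)(1-q_d(x)).$$

The function $V_d$ does not depend on $x_d$. The quantities $q_{\min},q_{\max},V_{\min},V_{\max}$ are extremes over all $x$ and $d$, so $V_{\min}=q_{\min}q_{\max}$. Two kinds of model will recur.

- **Exponential tilts:** Given a positive $p$ and a nonconstant function $f$, the tilt of $p$ by $f$ is $P_\theta\propto p\,e^{\theta f}$ with $\theta^*=0$. It is an identifiable one-parameter log-linear model with score $f-\mathbb Ef$.

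- **Pairwise models:** Here each $E_\theta$ is a polynomial of degree at most two in $x$. This covers the binary Markov random field and its submodels with known or tied parameters. The functions in $T$ then have degree at most two, and
$$p(x)\propto\exp\Big(\sum_{i<j}W_{ij}x_ix_j+\sum_ih_ix_i\Big),$$
with $W$ symmetric and zero on the diagonal. The local fields are $\eta_i=h_i+\sum_jW_{ij}x_j$, and the *width* is $\omega=\max_i(|h_i|+\sum_j|W_{ij}|)$. We have
$$4V_i=\operatorname{sech}^2\eta_i,\qquad 4V_{\min}=\operatorname{sech}^2\omega,\qquad q_{\min}=\frac1{1+e^{2\omega}}.\tag{2.2}$$

## 3 The Estimators in Operator Form

In this section we write the covariance matrices in a common form and reduce their comparison to a single norm estimate. The operator form is a special case of the one used by Nagai and Yano [2026].

### 3.1 Difference Operators

Let $m_d=\mathbb E[x_d\mid x_{-d}]$ and $\partial_df(x)=x_d(f(x)-f(x^d))/2$. Then $1-m_d^2=4V_d$ and $f-\mathbb E[f\mid x_{-d}]=(x_d-m_d)\partial_df$.

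An *edge function* is a tuple $u=(u_1,\dots,u_D)$ of functions in which $u_d$ does not depend on $x_d$. Examples are $\nabla f=(\partial_df)_d$ and $V=(V_d)_d$. We multiply edge functions componentwise, and define

$$\langle u,u'\rangle_e=\sum_d\mathbb E[4V_du_du'_d],\qquad\nabla^*u=\sum_d(x_d-m_d)u_d.$$

Conditioning on $x_{-d}$ and applying the Cauchy–Schwarz inequality give, respectively,

$$\langle\nabla^*u,f\rangle=\langle u,\nabla f\rangle_e,\qquad\|\nabla^*u\|^2\le D\|u\|_e^2.\tag{3.3}$$

As a sum over the edges $\{x,y\}$ of the cube,

$$\|\nabla f\|_e^2=\sum_{\{x,y\}}c(x,y)(f(x)-f(y))^2,\qquad c(x,y)=\frac{p(x)p(y)}{p(x)+p(y)}.\tag{3.4}$$

Put $Lf=\nabla^*\nabla f$ and $Mf=\nabla^*(V\nabla f)$. Both operators are self-adjoint and positive definite on the mean-zero functions. The operator $-L$ generates the Gibbs sampler that updates each site at rate one. Its spectral gap $\lambda$ is the smallest nonzero eigenvalue of $L$. Following Koehler et al. [2023], we also use the restricted Poincaré constant

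$$\tau=\max_{f\in T\setminus\{0\}}\frac{\|f\|^2}{\|\nabla f\|_e^2}\le\frac1\lambda.$$

### 3.2 Asymptotic Covariance

For a single observation, the pseudolikelihood criterion is $\sum_d\log P_\theta(x_d\mid x_{-d})$ and the ratio matching criterion is $-\frac12\sum_d(1-P_\theta(x_d\mid x_{-d}))^2$. The gradient of $\log P_\theta(x_d\mid x_{-d})$ at $\theta^*$ is $s-\mathbb E[s\mid x_{-d}]$. The two criteria therefore have gradients $Ls$ and $Ms$, while the log likelihood has gradient $s$.

At every $\theta$, each gradient has mean zero under $P_\theta$. Differentiating this identity shows that the criterion with gradient $As$ has expected Hessian $-H_A$, where $H_A=\mathbb E[(As)s^\top]$. The sandwich covariance is thus

$$\Sigma^A=H_A^{-1}\,\mathbb E[(As)(As)^\top]\,H_A^{-1}.\tag{3.5}$$

The choices $A=I,L,M$ give $\Sigma^{ML},\Sigma^{PL},\Sigma^{RM}$. The last two are the matrices in (1.1), and all three are the asymptotic covariances whenever the estimators are consistent [van der Vaart, 2000, Ch. 5]. For a given model, let $K_+$ and $K_-$ be the smallest numbers such that

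$$K_-^{-1}\,\Sigma^{PL}\preccurlyeq\Sigma^{RM}\preccurlyeq K_+\,\Sigma^{PL}.$$

### 3.3 Influence Functions

Rescaling $A$ does not change (3.5), so we may replace $V$ by a multiple of itself. Define

$$w=\frac{2V}{V_{\max}+V_{\min}},\qquad\epsilon=\frac{V_{\max}-V_{\min}}{V_{\max}+V_{\min}},\qquad\delta=\frac{\epsilon}{1-\epsilon}=\frac{V_{\max}-V_{\min}}{2V_{\min}}.$$

Then $|w_d-1|\le\epsilon$ everywhere.

**Lemma 3.1.** *For each $a\in\mathbb R^{D_\theta}$ there are $\phi^{ML},f,g\in T$ with the following properties. Put $\phi^{PL}=\nabla^*\nabla f$, $\phi^{RM}=\nabla^*(w\nabla g)$ and $u=w\nabla g-\nabla f$.*

1. *For each of the three estimators $a^\top\Sigma a=\|\phi\|^2$, and $\|\phi^{ML}\|\le\min(\|\phi^{PL}\|,\|\phi^{RM}\|)$.*
2. *$\|\nabla f\|_e\le\sqrt\tau\,\|\phi^{ML}\|$ and $(1-\epsilon)\|\nabla g\|_e\le\|\nabla f\|_e$.*
3. *Each of $\|u\|_e$, $\|\nabla(f-g)\|_e$ and $\epsilon\|\nabla g\|_e$ is at most $\delta\|\nabla f\|_e$.*

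*Consequently, if $\|\nabla^*u\|\le\Gamma\|\nabla f\|_e$ for every $a$, then $K_\pm\le(1+\Gamma\sqrt\tau)^2$.*

*Proof:* Let $\phi^{ML},f,g$ be $a^\top H_A^{-1}s$ for $A=I,\ L,\ \nabla^*w\nabla$ respectively. The variance formulas are (3.5). All three functions $\phi$ satisfy $\mathbb E[\phi s]=a$. Hence $\phi^{ML}$ is the orthogonal projection of the other two onto $T$, which proves part 1. It also gives

$$\|\nabla f\|_e^2=\langle f,\phi^{PL}\rangle=\langle f,\phi^{ML}\rangle\le\sqrt\tau\,\|\nabla f\|_e\|\phi^{ML}\|.$$

The function $\nabla^*u=\phi^{RM}-\phi^{PL}$ is orthogonal to $T$, so $u$ is orthogonal to $\nabla T$ by (3.3). The decomposition $(w-1)\nabla g=u+\nabla(f-g)$ is therefore orthogonal, and both summands have norm at most $\epsilon\|\nabla g\|_e$. In particular $\|\nabla g\|_e\le\|\nabla f\|_e+\epsilon\|\nabla g\|_e$. Parts 2 and 3 follow.

Under the final hypothesis, $\|\phi^{RM}-\phi^{PL}\|\le\Gamma\sqrt\tau\,\min(\|\phi^{PL}\|,\|\phi^{RM}\|)$. The triangle inequality then bounds both $K_+$ and $K_-$. $\square$

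## 4 Variance Inequalities

To apply Lemma 3.1 we need bounds on $\tau$ and $\Gamma$. We first treat arbitrary distributions and then pairwise ones.

### 4.1 The Worst-Case Spectral Gap

A lower bound on the conditional probabilities says that $\log p$ is Lipschitz on the cube. Spectral gaps under Lipschitz perturbations have a long history for diffusions [Aida and Shigekawa, 1994]. Here we need the exact order on the cube, including the polynomial factor.

**Theorem 4.1.** *Let $0<q<1/2$ and $\rho=2\sqrt{q(1-q)}$. There is $c(q)>0$ such that every distribution on $\{-1,1\}^D$ with $q_{\min}\ge q$ satisfies*

$$\lambda\ge c(q)\sqrt D\,\rho^D.$$

The idea is to split the cube one coordinate at a time. A function of small energy must divide its squared mass in proportions close to $[q,1-q]$ at each split, and this limits how fast two such functions can be separated. The reduction to the extreme proportions is the idea behind the optimal composition theorem for differential privacy [Kairouz et al., 2015].

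*Proof:* Write $\bar q=1-q$, $\epsilon_n=(n+1)^{-2}$ and $c_n=q\epsilon_n^2/n$. Put $\pi_n=\prod_{j=2}^n(1-\epsilon_j)^2$, which lies in $[1/4,1]$.

*Step 1: a recursion.* For $a,b\ge0$ define $\Phi_1(a,b)=c_1\min(a,b)$ and

$$\Phi_n(a,b)=\min\big\{c_n\min(a,b),\ \Phi_{n-1}(qa,\bar qb)+\Phi_{n-1}(\bar qa,qb)\big\}.$$

By induction, each $\Phi_n$ is concave, nondecreasing and positively homogeneous of degree one. It is therefore superadditive. For $\alpha,\beta\in[q,\bar q]$ we claim that

$$\Phi_{n-1}(\alpha a,\beta b)+\Phi_{n-1}((1-\alpha)a,(1-\beta)b)\ge\Phi_n(a,b).\tag{4.6}$$

The left side is concave in $(\alpha,\beta)$, so it suffices to check the four corners. At the corners with $\alpha\ne\beta$, it equals the second entry in the definition of $\Phi_n$. At those with $\alpha=\beta$, it equals $\Phi_{n-1}(a,b)$, which is at least that entry by superadditivity.

*Step 2: induction over subcubes.* Fix functions $f,g$ with $fg\equiv0$. For a subcube $C$, put $a(C)=\sum_Cpf^2$, $b(C)=\sum_Cpg^2$ and

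$$e(C)=\sum_{\text{edges }\{x,y\}\subseteq C}c(x,y)\big[(f(x)-f(y))^2+(g(x)-g(y))^2\big].$$

We show that every subcube of dimension $n\ge1$ satisfies

$$e(C)\ge n\pi_n\Phi_n(a(C),b(C)).\tag{4.7}$$

Abbreviate the three quantities to $a,b,e$, and note that $c(x,y)\ge q\,p(x)$ for either endpoint $x$ of an edge. We may assume $a,b>0$. If $n=1$, then $f$ vanishes at one of the two points, so $e\ge qa$ and (4.7) holds.

Let $n\ge2$. If $e\ge nc_n\min(a,b)$ we are done, so suppose that $e<q\epsilon_n^2\min(a,b)$. The edges in some direction contribute at least $e/n$ to $e$. Split $C$ along that direction into $C_0$ and $C_1$, with masses $a_i,b_i$. Then

$$\frac en\ge\frac{e(C_0)+e(C_1)}{n-1}.\tag{4.8}$$

For $i\in\{0,1\}$, let $\tilde f$ agree with $f$ on $C_i$ and be constant along the splitting direction. Then $\sum_Cp\tilde f^2\le a_i/q$ and $\sum_Cp(f-\tilde f)^2\le e/q$. The triangle inequality gives $\sqrt{qa}\le\sqrt{a_i}+\sqrt e$, and hence $a_i\ge(1-\epsilon_n)^2qa$. If $\alpha$ is the point of $[q,\bar q]$ nearest to $a_0/a$, it follows that

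$$a_0\ge(1-\epsilon_n)^2\alpha a,\qquad a_1\ge(1-\epsilon_n)^2(1-\alpha)a.$$

The same holds for $b$ with some $\beta\in[q,\bar q]$. Apply the induction hypothesis on the right of (4.8), and then use monotonicity, homogeneity and (4.6). This proves (4.7).

*Step 3: estimating the recursion.* Put $\gamma=\sqrt{\bar q/q}$ and $\varphi_n(r)=\Phi_n(\gamma^r,\gamma^{-r})$. Since $q=\rho/(2\gamma)$ and $\bar q=\rho\gamma/2$,

$$\varphi_n(r)=\min\Big\{c_n\gamma^{-|r|},\ \rho\,\frac{\varphi_{n-1}(r-1)+\varphi_{n-1}(r+1)}2\Big\}.$$

Let $(S_j)_{j\ge0}$ be simple symmetric random walk started at zero. A minimum of expectations is at least the expectation of the minimum, so induction on $n$ gives

$$\varphi_n(r)\ge\mathbb E\min_{1\le j\le n}c_j\,\rho^{\,n-j}\,\gamma^{-|r+S_{n-1}-S_{j-1}|}.$$

Let $\sigma\in\{0,1\}$ have the parity of $D-1$. The event $S_{D-1}=\sigma$ has probability at least $c'/\sqrt D$ for an absolute constant $c'>0$. Given this event, $S_j$ is a sum of $j$ signs sampled without replacement, and its mean lies in $[0,1]$. Hoeffding's inequality for such sums [Hoeffding, 1963] bounds the probability of a deviation of size $t$ from the mean by $2e^{-t^2/(2j)}$.

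Take $t=2\sqrt{j\log(3j)}$. The resulting bounds $2/(9j^2)$ sum to less than $1/2$. So with conditional probability at least $1/2$, we have $|S_{D-1}-S_{j-1}|\le2+2\sqrt{j\log(3j)}$ for all $j\le D$. Therefore

$$\Phi_D(1,1)\ge\frac{c'\rho^D}{2\sqrt D}\,\inf_{j\ge1}c_j\,\rho^{-j}\,\gamma^{-2-2\sqrt{j\log(3j)}}.\tag{4.9}$$

The infimum depends only on $q$. It is positive because $\rho<1$ makes its terms tend to infinity.

*Step 4: the eigenfunction.* Let $L\psi=\lambda\psi$ with $\psi\ne0$. As $\psi$ has mean zero, its positive and negative parts $\psi_\pm$ are both nonzero. Comparing terms edge by edge in (3.4) gives

$$\|\nabla\psi_+\|_e^2\le\langle\nabla\psi,\nabla\psi_+\rangle_e=\lambda\|\psi_+\|^2,$$

and likewise $\|\nabla\psi_-\|_e^2\le\lambda\|\psi_-\|^2$. Apply (4.7) to the whole cube with $f=\psi_+/\|\psi_+\|$ and $g=\psi_-/\|\psi_-\|$. We obtain $2\lambda\ge D\,\Phi_D(1,1)/4$, and (4.9) completes the proof. $\square$

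### 4.2 Pairwise Distributions

For pairwise distributions, the factor $D$ in (3.3) can be replaced by a term involving derivatives of $u$. The argument is a two-site computation of Bochner type, in the spirit of Boudou et al. [2006]. The gap bound it yields is the classical one under Dobrushin's condition [Wu, 2006].

**Lemma 4.2.** *If $p$ is pairwise with width $\omega$, then $\lambda\ge1-\omega$, and every edge function satisfies*

$$\|\nabla^*u\|^2\le(1+\omega)\|u\|_e^2+\sum_{i\ne j}\|\partial_ju_i\|^2.\tag{4.10}$$

*Proof:* Put $F_i=(x_i-m_i)u_i$, so that $\sum_i\|F_i\|^2=\|u\|_e^2$. Fix $i\ne j$, condition on all other variables, and let $\mu$ be the conditional law of $(x_i,x_j)$.

The function $z=x_ix_j/\mu(x_i,x_j)$ satisfies $\mathbb E_\mu[zF]=4\partial_i\partial_jF$ for every $F$. Its orthogonal complement is thus the space of affine functions of $(x_i,x_j)$. Also $\mathbb E_\mu z^2=\sum1/\mu\ge16$. Since $\partial_iF_i=u_i$, we have the orthogonal decomposition

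$$F_i=\frac{4\,\partial_ju_i}{\mathbb E_\mu z^2}\,z+G_i,\qquad G_i\text{ affine},$$

and similarly for $F_j$. Both $F_i$ and $z$ are orthogonal to $1$ and $x_j$. So $G_i$ is a multiple of the residual from the linear regression of $x_i$ on $x_j$, and symmetrically for $G_j$. These two residuals have correlation $-\operatorname{corr}_\mu(x_i,x_j)$.

Write $a,b,c,d$ for the probabilities of $++,+-,-+,--$, so that $ad/bc=e^{4W_{ij}}$. By Cauchy–Schwarz, both $(a+b)(c+d)$ and $(a+c)(b+d)$ are at least $(\sqrt{ad}+\sqrt{bc})^2$. Hence

$$|\operatorname{corr}_\mu(x_i,x_j)|\le\frac{|ad-bc|}{(\sqrt{ad}+\sqrt{bc})^2}=\tanh|W_{ij}|\le|W_{ij}|.$$

With $\zeta=16/\mathbb E_\mu z^2\in(0,1]$, we conclude that

$$\big|\mathbb E_\mu[F_iF_j]-\zeta\,\partial_ju_i\,\partial_iu_j\big|\le\tfrac12|W_{ij}|\,\mathbb E_\mu[F_i^2+F_j^2].$$

After averaging and summing over ordered pairs, the right side totals at most $\omega\|u\|_e^2$. Since $\sum_{i\ne j}|\partial_ju_i\,\partial_iu_j|\le\sum_{i\ne j}(\partial_ju_i)^2$, this proves (4.10).

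If $u=\nabla f$, each product $\partial_ju_i\,\partial_iu_j$ is a square, so $\|Lf\|^2\ge(1-\omega)\|\nabla f\|_e^2$. Taking $f$ to be an eigenfunction for $\lambda$ gives $\lambda\ge1-\omega$. $\square$

The next lemma concerns quadratic functions and holds at every width. Its first part rests on a variance lower bound for linear functions, of the kind used by Dagan et al. [2021].

**Lemma 4.3.** *Let $p$ be pairwise with width $\omega$, and put $\kappa=\cosh\omega$. Every $f$ of degree at most two satisfies*

$$\sum_{i\ne j}(\partial_i\partial_jf)^2\le(1+\omega)\kappa^4\|\nabla f\|_e^2,\qquad\operatorname{Var}f\le2D\kappa^2\|\nabla f\|_e^2.$$

*Proof:* By (2.2), $\sum_i\|u_i\|^2\le\kappa^2\|u\|_e^2$ for every edge function. If $\ell$ is affine, (4.10) gives $\|L\ell\|\le\sqrt{1+\omega}\,\|\nabla\ell\|_e$. Since $\|\nabla\ell\|_e^2=\langle\ell,L\ell\rangle$, it follows that $\|\nabla\ell\|_e^2\le(1+\omega)\|\ell\|^2$. Applying this to $\ell=\partial_if$ yields

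$$\sum_{i\ne j}(\partial_i\partial_jf)^2\le\kappa^2\sum_i\|\nabla\partial_if\|_e^2\le(1+\omega)\kappa^2\sum_i\|\partial_if\|^2\le(1+\omega)\kappa^4\|\nabla f\|_e^2.$$

For the second inequality, use the identity

$$f(x)-f(y)=\tfrac12\sum_i(\partial_if(x)+\partial_if(y))(x_i-y_i),$$

which holds for multilinear polynomials of degree at most two. Square it, apply Cauchy–Schwarz and average over independent $x,y\sim p$. This gives $2\operatorname{Var}f\le4D\sum_i\|\partial_if\|^2$. $\square$

## 5 Relative Efficiency Results

We can now state the main theorem. It gives a comparison that is valid for every model, and shows that no bound in terms of $D$, $V_{\min}$ and $V_{\max}$ can improve on it by more than a constant factor. Recall that $\delta=(V_{\max}-V_{\min})/(2V_{\min})$.

**Theorem 5.1.** *Every model satisfies*

$$\big(1+\delta\sqrt{D\tau}\big)^{-2}\,\Sigma^{PL}\preccurlyeq\Sigma^{RM}\preccurlyeq\big(1+\delta\sqrt{D\tau}\big)^{2}\,\Sigma^{PL}.\tag{5.11}$$

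*Moreover, fix $D\ge2$ and $0<V_{\min}<V_{\max}\le1/4$, and put*

$$\Lambda=1+(V_{\max}-V_{\min})^2\sqrt D\,(4V_{\min})^{-D/2}.$$

*There are constants $c,C>0$, depending only on $V_{\min}$, such that*

$$c\Lambda\le\sup K_+\le C\Lambda\qquad\text{and}\qquad c\Lambda\le\sup K_-\le C\Lambda,$$

*where the suprema are over all models with these values of $D$, $V_{\min}$ and $V_{\max}$. The lower bounds hold already for log-linear models.*

*Proof:* By (3.3) and part 3 of Lemma 3.1, we may take $\Gamma=\delta\sqrt D$. This proves (5.11). Theorem 4.1 with $q=q_{\min}$ gives

$$D\tau\le D/\lambda\le c(q)^{-1}\sqrt D\,(4V_{\min})^{-D/2},$$

and the upper bounds follow.

For the lower bounds we use a distribution with a sparse cut, as Koehler et al. [2023] do for score matching. We place the two extreme variances on adjacent layers of the cut, so that a cancellation available to one estimator is unavailable to the other.

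Choose $t>t'\ge1$ with $t/(1+t)^2=V_{\min}$ and $t'/(1+t')^2=V_{\max}$. Let $\ell(x)$ count the positive coordinates of $x$, put $k=\lfloor D/2\rfloor$, and define

$$p(x)\propto\begin{cases}t^{\,k-\ell(x)},&\ell(x)\le k,\\ t'\,t^{\,\ell(x)-k-1},&\ell(x)>k.\end{cases}\tag{5.12}$$

Then $V=V_{\max}$ on the edges between levels $k$ and $k+1$, and $V=V_{\min}$ on all other edges. Let $p_-,p_0,p_+$ be the probabilities of $\ell<k$, $\ell=k$ and $\ell>k$.

Let $(A,B)$ be either $(L,M)$ or $(M,L)$. We tilt $p$ by the mean-zero solution $f$ of

$$Af=\frac{\mathbf 1\{\ell>k\}}{p_+}-\frac{\mathbf 1\{\ell<k\}}{p_-},$$

which exists because the right side has mean zero. Writing $\chi_j=\mathbf 1\{\ell\ge j\}$, we have

$$\|Af\|^2=\frac1{p_+}+\frac1{p_-},\qquad\langle\chi_k,Af\rangle=\langle\chi_{k+1},Af\rangle=1.$$

The edge function $\nabla\chi_j$ vanishes except between levels $j-1$ and $j$. Hence $M\chi_k=V_{\min}L\chi_k$ and $M\chi_{k+1}=V_{\max}L\chi_{k+1}$. By self-adjointness, $\langle\chi_k,Bf\rangle$ and $\langle\chi_{k+1},Bf\rangle$ are, in some order, the numbers $b_-<b_+$ given by

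$$(b_-,b_+)=(V_{\min},V_{\max})\ \text{ if }B=M,\qquad(b_-,b_+)=(V_{\max}^{-1},V_{\min}^{-1})\ \text{ if }B=L.$$

Since $\|\chi_k-\chi_{k+1}\|^2=p_0$, Cauchy–Schwarz gives $\|Bf\|^2\ge(b_+-b_-)^2/p_0$. We also have $\langle f,Bf\rangle\le b_+\langle f,Af\rangle$. By (3.5),

$$\frac{\Sigma^B}{\Sigma^A}=\frac{\|Bf\|^2}{\|Af\|^2}\,\frac{\langle f,Af\rangle^2}{\langle f,Bf\rangle^2}\ge\Big(1-\frac{V_{\min}}{V_{\max}}\Big)^2\Big(\frac{p_0}{p_+}+\frac{p_0}{p_-}\Big)^{-1}.\tag{5.13}$$

Let $q=1/(1+t)$, and let $Z\sim\operatorname{Bin}(D,q)$ and $Z'\sim\operatorname{Bin}(D,1-q)$. From (5.12),

$$\frac{p_-}{p_0}=\frac{\Pr(Z<k)}{\Pr(Z=k)},\qquad\frac{p_+}{p_0}=\frac{t'}{t}\,\frac{\Pr(Z'>k)}{\Pr(Z'=k)}.$$

The probabilities $\Pr(Z<k)$ and $\Pr(Z'>k)$ are positive for all $D\ge2$ and tend to one, so they are bounded below in terms of $q$. By Stirling's formula, $\Pr(Z=k)$ and $\Pr(Z'=k)$ are at most $C(q)D^{-1/2}(4V_{\min})^{D/2}$. Finally, $t'\ge1$ and $1-V_{\min}/V_{\max}\ge4(V_{\max}-V_{\min})$. The right side of (5.13) is therefore at least a constant multiple of $\Lambda-1$, with the constant depending only on $q$.

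It remains to see that both suprema are at least one. Take the log-linear model through $p$ for which $T$ contains every mean-zero function. Then $\phi^{RM}-\phi^{PL}$ lies in $T$ and is orthogonal to $T$, so $K_\pm=1$. $\square$

Theorem 5.1 shows that both inequalities in (1.1) fail in high dimension for every pair $V_{\min}<V_{\max}$. A small instance can be checked by hand. Take $D=6$, $t=2000$ and $t'=1000$ in (5.12). Keeping only the two extreme configurations gives $p_-/p_0\ge t^3/20$ and $p_+/p_0\ge t^3/40$. Also $(1-V_{\min}/V_{\max})^2>0.24$. By (5.13), there is a tilt with $K_+>3.2\times10^7$ and a tilt with $K_->3.2\times10^7$. Statement (1.1) would require $K_+<1.6\times10^7$ and $K_-\le4\times10^6$.

There are two further consequences. First, the lower bounds combined with (5.11) show that the order in Theorem 4.1 is optimal. Second, Lemma 3.1 and (3.3) give $\Sigma^{PL}\preccurlyeq D\tau\,\Sigma^{ML}$ and $\Sigma^{RM}\preccurlyeq(1+\delta)^2D\tau\,\Sigma^{ML}$, while $\Sigma^B/\Sigma^{ML}\ge\Sigma^B/\Sigma^A$ in (5.13). So for fixed $V_{\min}<1/4$, the worst-case loss of either estimator against maximum likelihood also has order $\sqrt D\,(4V_{\min})^{-D/2}$.

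### 5.1 Pairwise Models

The models above have interactions of high order. When the energy is quadratic, the explicit factor $D$ in (5.11) can be removed.

**Theorem 5.2.** *Every pairwise model of width $\omega$ satisfies*

$$K_\pm\le\Big(1+\tfrac45\sinh^2(2\omega)\sqrt{(1+\omega)\tau}\Big)^2.\tag{5.14}$$

*Here $\tau\le2D\cosh^2\omega$ always, and $\tau\le1/(1-\omega)$ if $\omega<1$.*

*Proof:* The bounds on $\tau$ come from Lemmas 4.2 and 4.3. Take $f,g,u$ from Lemma 3.1, and put $\kappa=\cosh\omega$. By (2.2), $\delta\le\frac12\sinh^2\omega$. For $i\ne j$, the product rule for differences gives

$$\partial_ju_i(x)=\partial_i\partial_j(g-f)+(w_i(x^j)-1)\,\partial_i\partial_jg+\partial_jw_i(x)\,\partial_ig(x).$$

We bound the three arrays on the right in the norm $(\sum_{i\ne j}\|\cdot\|^2)^{1/2}$. By Lemma 4.3 and part 3 of Lemma 3.1, each of the first two has norm at most

$$\sqrt{1+\omega}\,\kappa^2\delta\,\|\nabla f\|_e\le\tfrac12R,\qquad\text{where }R=\sqrt{1+\omega}\,\kappa^2\sinh^2\omega\,\|\nabla f\|_e.$$

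For the third, note that $w_i=(1-\epsilon)\kappa^2\operatorname{sech}^2\eta_i$. The derivative of $\operatorname{sech}^2$ is bounded in absolute value by $2\tanh\omega$ on $[-\omega,\omega]$. Hence $|\partial_jw_i|\le2(1-\epsilon)\kappa^2\tanh\omega\,|W_{ij}|$. Since $\sum_jW_{ij}^2\le\omega^2$ and $\sum_i\|\partial_ig\|^2\le\kappa^2\|\nabla g\|_e^2$, the third array has norm at most

$$2(1-\epsilon)\kappa^3\,\omega\tanh\omega\,\|\nabla g\|_e\le2\kappa^2\omega\sinh\omega\,\|\nabla f\|_e\le2R.$$

We also have $\sqrt{1+\omega}\,\|u\|_e\le R/2$. Inequality (4.10) now gives $\|\nabla^*u\|^2\le(\frac14+9)R^2$. As $\kappa^2\sinh^2\omega=\frac14\sinh^2(2\omega)$, Lemma 3.1 applies with $\Gamma=\frac45\sqrt{1+\omega}\,\sinh^2(2\omega)$. $\square$

The bounds on $K_\pm$ asserted by (1.1) are both at least $q_{\max}^2/q_{\min}^2=e^{4\omega}$. Suppose that $1/3\le q_{\min}<1/2$. Then $0<\sinh2\omega\le3/4$ and $\sqrt{(1+\omega)/(1-\omega)}<3/2$, so (5.14) gives

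$$K_\pm\le(1+0.9\sinh2\omega)^2<e^{4\omega}.$$

For these models, (1.1) holds in every dimension with strictly better constants.

The gain is largest near the uniform distribution, where (5.14) gives $K_\pm\le1+O(\omega^2)$ in place of $1+O(\omega)$. In terms of log determinants,

$$\big|\log\det\Sigma^{RM}-\log\det\Sigma^{PL}\big|=O(D_\theta\,\omega^2).$$

The quadratic order is optimal. Let $D=3$ and $p\propto e^{\omega x_1}$, tilt by $x_1+x_2x_3$, and put $v=\operatorname{sech}^2\omega$. Then (3.5) gives $\Sigma^{PL}=(v+4)/(v+2)^2$ and $\Sigma^{RM}=(v^3+4)/(v^2+2)^2$, so $\Sigma^{RM}/\Sigma^{PL}=1+\frac4{15}\omega^2+O(\omega^4)$.

### 5.2 The Threshold for a Dimension-Free Bound

Theorem 5.2 is dimension-free for $\omega<1$, which means $q_{\min}>1/(1+e^2)$. For larger widths it is linear in $D$. We now show that the threshold is exact, and that no smaller power of $D$ is valid at all widths.

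**Theorem 5.3.** *(a) For each $\omega_0>1$ there is $c>0$ such that, for all large $D$, some pairwise model of width at most $\omega_0$ has $K_+\ge c\sqrt D$, and another has $K_-\ge c\sqrt D$.*

*(b) For each integer $r\ge3$ there are $\omega_r<\infty$ and $c>0$ such that, for all large $D$, some pairwise model of width at most $\omega_r$ has $K_+\ge cD^{r/(r+1)}$.*

The examples are critical mean-field models with unequal external fields. The Gaussian smoothing in the proof, and the use of quadrature to produce critical points of high order, go back to Ellis and Newman [1978].

*Proof:* Suppose we are given an integer $r\ge1$, numbers $y_1,\dots,y_k$ whose absolute values are not all equal, and positive weights $\alpha_j$ with $\sum_j\alpha_j=1$ and $\sum_j\alpha_j\tanh y_j=0$. Suppose also that $G(y)=\sum_j\alpha_j\operatorname{sech}^2(y_j+y)$ satisfies

$$G(0)-G(y)\asymp\min(y^{2r},1)\qquad(y\in\mathbb R).\tag{5.15}$$

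Implied constants may depend on these data but not on $D$. We construct the data in Step 4.

*Step 1: the distribution.* Put $b=1/G(0)$. Divide the sites into blocks $I_j$ of size $\alpha_jD+O(1)$, and write $y(i)=y_j$ for $i\in I_j$. Define

$$S=\sum_i(x_i-\tanh y(i)),\qquad Y=\frac{bS}D,\qquad p(x)\propto\exp\Big(\sum_iy(i)x_i+\frac{bS^2}{2D}\Big).$$

This distribution is pairwise, with $\eta_i=y(i)+Y-bx_i/D$. Since $|S|\le D+O(1)$, its width satisfies

$$\omega\le b+\max_j|y_j|+O(1/D).\tag{5.16}$$

Let $\tilde Y$ be $Y$ plus an independent centered Gaussian of variance $b/D$. The joint density of $(x,\tilde Y)$ at $(x,y)$ is proportional to $\exp(\sum_iy(i)x_i+yS-Dy^2/(2b))$. Given $\tilde Y$, the $x_i$ are therefore independent with means $\tanh(y(i)+\tilde Y)$. Summing over $x$ shows that $\tilde Y$ has density proportional to $\exp(-DF(y)+O(|y|))$, where $F(0)=F'(0)=0$ and $F''=G(0)-G$.

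By (5.15), $F(y)\asymp\min(y^{2r+2},y^2)$. Put $\nu=D^{-1/(2r+2)}$. Rescaling $y$ by $\nu$ gives $\mathbb E|\tilde Y|^n=O(\nu^n)$ for each fixed $n$. Since $D^{-1/2}\le\nu$, we also have $\mathbb E|Y|^n=O(\nu^n)$.

Define $Z_j=\sum_{i\in I_j}(x_i-\tanh(y_j+Y))$. Replacing $Y$ by $\tilde Y$ changes $Z_j$ by at most $D|Y-\tilde Y|$ and turns it into a sum of conditionally independent, centered, bounded terms. Hence $\mathbb EZ_j^4=O(D^2)$. Moreover $\sum_jZ_j=DF'(Y)+O(1)$ and $F'(y)=O(|y|^{2r+1})$, so

$$\Big\|\sum_jZ_j\Big\|=O(D\nu^{2r+1})=O(1/\nu).\tag{5.17}$$

*Step 2: cancellation for one estimator.* Let $(A,B)$ be $(L,M)$ or $(M,L)$, the latter only if $r=1$. These operators weight site $i$ by $a_A(\eta_i)$ and $a_B(\eta_i)$, where $a_L=1$ and $a_M=\frac14\operatorname{sech}^2$. Tilt $p$ by the linear function $f=\sum_ix_i/a_A(y(i))$. This gives a pairwise model, and

$$Af=\sum_i\frac{a_A(\eta_i)}{a_A(y(i))}(x_i-\tanh\eta_i)=\sum_j\frac{a_A(y_j+Y)}{a_A(y_j)}Z_j+O(1).$$

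If $A=L$, then $\|Af\|=O(1/\nu)$ by (5.17). If $A=M$, there is an additional term $O(|Y|\sum_j|Z_j|)$, whose norm is $O(\nu\sqrt D)$ by the fourth moment bounds. This is again $O(1/\nu)$ because $r=1$.

*Step 3: no cancellation for the other.* The numbers $t_j=a_B(y_j)/a_A(y_j)$ are not all equal. The weights $\beta_j=b\,\alpha_j\operatorname{sech}^2y_j$ are positive and sum to one. Put $\bar t=\sum_j\beta_jt_j$ and $U=\sum_jt_jZ_j$. Then $\|U\|=O(\sqrt D)$, and for $i\in I_j$,

$$\partial_iU=t_j-b\sum_l\alpha_lt_l\operatorname{sech}^2(y_l+Y)+O(1/D)=t_j-\bar t+O(|Y|+1/D).$$

By (3.3),

$$\langle U,Bf\rangle=\sum_i\mathbb E\Big[\operatorname{sech}^2\eta_i\,\frac{a_B(\eta_i)}{a_A(y(i))}\,\partial_iU\Big]=\frac Db\Big(\sum_j\beta_j(t_j-\bar t)^2+o(1)\Big).$$

Cauchy–Schwarz now gives $\|Bf\|^2\ge cD$ for large $D$. The width is bounded, so $\langle f,Af\rangle\asymp\langle f,Bf\rangle$. By (3.5),

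$$\Sigma^B/\Sigma^A\ge c'D\nu^2=c'D^{r/(r+1)}.$$

*Step 4: choosing the fields.* For (a), take the values $-h,0,h$ with equal weights, where $0<h\le1/4$. The second derivative of $\operatorname{sech}^2$ is negative on $[-1/2,1/2]$, so $G''<0$ on $[-h,h]$. The function $G$ is also even, is strictly decreasing on $[h,\infty)$, and tends to zero. Thus (5.15) holds with $r=1$. By (5.16) the width is at most $\cosh^2h+h+O(1/D)$, which is below $\omega_0$ for small $h$ and large $D$.

For (b), let $\xi_j\in(-1,1)$ and $\mu_j>0$ be the nodes and weights of $r$-point Gauss–Legendre quadrature. The rule is symmetric about zero. For $\varphi\in C^{2r}[-1,1]$ it satisfies

$$\int_{-1}^1\varphi-\sum_j\mu_j\varphi(\xi_j)=C_r\,\varphi^{(2r)}(\xi_*)$$

for some $\xi_*\in(-1,1)$, where $C_r>0$ depends only on $r$ [Davis and Rabinowitz, 1984, §2.7].

Take $y_j=\operatorname{artanh}\xi_j$ and $\alpha_j\propto\mu_j/(1-\xi_j^2)$. Symmetry gives $\sum_j\alpha_j\tanh y_j=0$, and the $|y_j|$ are not all equal because $r\ge3$. With $z=\tanh y$, the addition formula gives

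$$\frac{G(y)}{G(0)}=\frac{1-z^2}2\sum_j\frac{\mu_j}{(1+z\xi_j)^2}.$$

Apply the error formula to $\varphi(\xi)=(1+z\xi)^{-2}$, whose integral is $2/(1-z^2)$. We obtain

$$1-\frac{G(y)}{G(0)}=\frac{C_r(2r+1)!}2\,\frac{(1-z^2)\,z^{2r}}{(1+z\xi_*)^{2r+2}}.$$

The left side is therefore positive for $y\ne0$ and of order $y^{2r}$ near zero. It is continuous and tends to one as $|y|\to\infty$. This proves (5.15), and (5.16) bounds the width. $\square$

## 6 Conclusions and Future Work

We have determined, up to constant factors, how far the asymptotic covariances of ratio matching and pseudolikelihood can differ given the dimension and the extreme conditional variances. Although the two criteria differ only in their loss function, either one can be exponentially more efficient than the other. Pairwise models behave much better. Their worst-case ratio is at most linear in the dimension, and it is bounded below width one and unbounded above it.

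Several questions remain. We have not settled the case of width exactly one, or the exact growth exponent at a fixed larger width. Our lower bounds use one-parameter families, so it is open whether a dimension-free comparison holds at all widths when every coupling and field of a Markov random field is unknown. It would also be useful to know the worst-case ratio for restricted Boltzmann machines, whose marginal energies are not quadratic.
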